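# Stable Sampling at Twice the Sparsity for Functions with Curved Fourier Support

Claude

*Autonomous unpublished manuscript*

## Abstract

Bittens, Zhang and Iwen studied periodic functions whose frequencies are the values of $n$ unknown integer polynomials at $1,\dots,B$, inside a band of width $N$. Their sampling bounds are best for degree one and worsen as the degree grows. We show that the true cost of stable sampling behaves in the opposite way. Degree one requires order $Bn\log(N/Bn)$ samples. If all degrees are bounded and at least two, then $(2+\varepsilon)Bn$ random samples stably determine all such functions at once, provided that $n\log^2N\le B^{1-\delta}$. More generally, for $n\le B$ the number of random samples needed is
$$(2+o(1))Bn+B^{o(1)}\min\{n^3,\,n^{3/2}B^{1/2}\}\log N,$$
and both terms are sharp.

## 1 Introduction

In [6], Bittens, Zhang and Iwen recover functions of the form
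$$f(t)=\sum_{j=1}^n\sum_{x=1}^Bc_{j,x}\,e^{2\pi iP_j(x)t},\tag{1}$$
where $P_1,\dots,P_n\in\mathbb Z[x]$ are unknown and have degree at most $d$. Their algorithm uses $Bd^2n^3\log^{O(1)}N$ samples. It uses only $Bn^2\log^{O(1)}N$ samples for *blocks*, that is, for $P_j(x)=x+a_j$.

We ask whether a higher degree really makes these functions harder to sample. It turns out to make them easier. A block can hide most of its energy in an interval of length about $1/B$, so every such interval must contain enough samples to locate the block. The values of a nonlinear polynomial repeat very few differences, which prevents this. Several polynomials can still cooperate to hide energy, and the main work below is to determine how far they can go.

### 1.1 Related Work: Sampling with Unknown Frequency Support

For general $k$-sparse spectra, $O(k\log^2k\log N)$ random samples suffice [16]. Later improvements are reviewed in [11], and the equivalent problem of universal discretization is surveyed in [12]. All these bounds contain the factor $\log(N/k)$. For one known support, $O(k)$ well-chosen points suffice [19], but the points depend on the support. Blind sampling of multiband signals is possible at twice the Landau rate [21], without a stability constant independent of the bandwidth. Indeed, Cevher, Kapralov, Scarlett and Zandieh [9] proved that nonadaptive block sparse recovery with an $\ell^2/\ell^2$ guarantee needs $\Omega(Bn\log(N/Bn))$ samples. Gaussian measurements do not distinguish between degrees: for fixed $d$, $O(Bn+n\log N)$ of them suffice for (1) by the counting argument of model-based compressed sensing [4].

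Adhikari, Lemm and Yau [2] and Adhikari and Lemm [1] proved Marchenko–Pastur laws for the bulk of the spectrum of certain matrices with polynomial phases. The smallest singular value of a matrix with independent heavy-tailed rows is treated in [10, 22, 25]. These results concern one fixed ensemble. Applying [22] to (1) with a union bound loses a factor $n^2B^{o(1)}$. We know of no earlier bound of order $Bn$ that holds for all supports simultaneously.

### 1.2 Notation and Setup

Let $\mathbb T=\mathbb R/\mathbb Z$, $e(t)=e^{2\pi it}$ and $I_N=(-\lceil N/2\rceil,\lfloor N/2\rfloor]\cap\mathbb Z$. We write $\|\cdot\|$ for the norm of $L^2(\mathbb T)$ and for operator norms, and $\|t\|_{\mathbb T}$ for the distance to the nearest integer. The space of functions with spectrum in $S$ is $\mathcal T_S$, and $\Pi_S$ is the orthogonal projection onto it.

Fix $d\ge2$ and let $d<B<N$. An *arc* is a set $\Gamma=\{P(1),\dots,P(B)\}\subset I_N$ with $P\in\mathbb Z[x]$ and $2\le\deg P\le d$. Since $d+1$ values determine $P$, there are at most $N^{d+1}$ arcs. Let $\mathcal C_n$ be the class of functions whose spectrum lies in a union of $n$ arcs. The arcs may overlap and the Fourier coefficients are arbitrary. In [6] the coefficients of $P$ are also required to lie in $I_N$. Our upper bounds do not need this, and our counterexamples satisfy it.

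For points $\mathbf t=(t_1,\dots,t_m)$ put
$$\|f\|_{\mathbf t}^2=\frac1m\sum_{i=1}^m|f(t_i)|^2,\qquad \sigma_n(\mathbf t)=\inf\{\|f\|_{\mathbf t}:f\in\mathcal C_n,\ \|f\|=1\}.$$
The differences of elements of $\mathcal C_n$ form $\mathcal C_{2n}$, so $\sigma_{2n}$ is the stability constant for recovering $\mathcal C_n$. *Random points* are independent and uniform on $\mathbb T$. Finally, set
$$M=M(n,B)=\min\{n^3,\ n^{3/2}B^{1/2}\}.$$

### 1.3 Results

**Theorem 1.1.** *Fix $d\ge2$ and $\delta,y,\varepsilon\in(0,1)$. Let $B$ be large in terms of these, and let $n\le B<N$. If*
$$m\ge Bn/y\qquad\text{and}\qquad m\ge B^\delta M\log N,$$
*then $m$ random points satisfy $\sigma_n(\mathbf t)^2\ge(1-\sqrt y)^2-\varepsilon$ with probability at least $1-\exp(-B^{\delta/2})$.*

The constant $(1-\sqrt y)^2$ is the one a Gaussian matrix attains on a single known support. It cannot be improved (Remark 4.2).

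**Corollary 1.2.** *Fix $d\ge2$ and $\delta,\varepsilon\in(0,1)$, let $B$ be large, and assume*
$$\log N\le B^{-\delta}\max\{B/n^2,\ \sqrt{B/n}\}.$$
*With probability $1-o(1)$, a set of $\lceil(2+\varepsilon)Bn\rceil$ random points has the following property. For every $f\in\mathcal C_n$ and every noise function $\eta$, any least squares fit $\hat f\in\mathcal C_n$ to the samples of $f+\eta$ satisfies*
$$\|f-\hat f\|\le\frac{14}{\varepsilon}\|\eta\|_{\mathbf t}.$$

The noise may depend on the points. For the noise model of [6], $\|\eta\|_{\mathbf t}$ is at most the $\ell^1$ norm of the Fourier coefficients of $\eta$. The next theorem shows that the threshold $M\log N$ is correct.

**Theorem 1.3.** *Fix $\delta,\sigma\in(0,1)$. If $n\le B$, $N\ge B^5$ and $m\le B^{-\delta}M\log N$, then $m$ random points satisfy $\sigma_{2n}(\mathbf t)<\sigma$ with probability $1-o(1)$ as $B\to\infty$.*

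For arbitrary points we have the following.

**Theorem 1.4.** *Let $\sigma\in(0,1)$ and $\mathbf t\in\mathbb T^m$.*

*(i) If $B$ is large, $n\le B$, $N\ge B^5$ and $\sigma_{2n}(\mathbf t)\ge\sigma$, then $m\ge\max\{2Bn,\ c_\sigma n^2\log N\}$.*

*(ii) If $N\ge16Bn$ and $\|f\|_{\mathbf t}\ge\sigma\|f\|$ for all $f$ with spectrum in $2n$ blocks of length $B$ in $I_N$, then $m\ge c_\sigma Bn\log\lfloor N/(8Bn)\rfloor$.*

Part (ii) is the analogue of the lower bound of [9] and is included for comparison. For example, let $N=B^5$. Blocks then need order $Bn\log N$ samples for every $n\le B$. Arcs need only $(2+\varepsilon)Bn$ as long as $n\le B^{1-\delta}$, and at $n=B$ the logarithm returns for every choice of points.

These are results on sampling complexity. The points are not explicit, and the least squares fit searches over all supports. We do not claim a sublinear runtime.

### 1.4 Techniques and Overview

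Section 2 bounds the repeated differences in an arc, uniformly in the coefficients of its polynomial. In §3.1 we treat one support by a barrier argument in the tradition of [5, 25]. As in [13, 18], each sample is entered with a weight depending on the current resolvent. Here the weight is chosen so that the resolvent is a supermartingale. A union bound then proves Theorem 1.1 for $n\le B^{1/3}$.

For larger $n$ that union bound fails, and we treat separately the set where $|f|>(Bn)^{1/4}\|f\|$. In §3.2 we show that $f$ has a short description on this set. We use Maurey's empirical method level by level, as in [7, 16, 23], but we sample translated kernels of arcs in place of frequencies. In §3.3 we bound the contribution of the samples in this set. That bound and the bound for the other samples lose complementary multiples of $|\langle f,u\rangle|^2$ and $1-|\langle f,u\rangle|^2$, for the same unit vector $u$. Adding them in §3.4 therefore preserves the sharp constant. Section 4 proves the lower bounds.

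## 2 Preliminaries

Let $\rho-1$ be the largest number of representations of a nonzero integer as a difference of two elements of one arc. The reduction to small coefficients in the next proof is a standard device; compare [17].

**Lemma 2.1.** *For every $\tau>0$ we have $\rho\le C_{d,\tau}B^\tau$, independently of $N$.*

*Proof.* Fix $P=\sum_ka_kx^k$ and $h\ne0$. Each pair $x,x'\in\{1,\dots,B\}$ with $P(x)-P(x')=h$ gives a homogeneous linear equation in $(a_1,\dots,a_d,h)$, with integer coefficients of modulus at most $B^d$. By Cramer's rule, the solution space of this system is spanned by integer vectors with entries at most $d!B^{d^2}$. One of them has $h\neq0$, and one has $(a_2,\dots,a_d)\ne0$. One of these two vectors, or their sum, has both properties.

Thus all our pairs satisfy $\tilde P(x)-\tilde P(x')=\tilde h$, where $\tilde P\in\mathbb Z[x]$, $2\le\deg\tilde P\le d$ and $0<|\tilde h|\le2\,d!B^{d^2}$. The difference $x-x'$ divides $\tilde h$. For each value of it, $x'$ is a root of a nonconstant polynomial of degree less than $d$. The divisor bound completes the proof. ∎

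Write $D_\Gamma(t)=\sum_{\omega\in\Gamma}e(\omega t)$. Part (i) below is the classical argument of [24].

**Lemma 2.2.** *(i) Every $f\in\mathcal C_n$ satisfies $\|f\|_4^4\le\rho n^2\|f\|^4$.*

*(ii) For every arc $\Gamma$ and all nonnegative $\psi,\varphi\in L^2(\mathbb T)$,*
$$\langle|D_\Gamma|^2*\psi,\varphi\rangle\le B\|\psi\|_1\|\varphi\|_1+\rho\|\psi\|\|\varphi\|.$$

*Proof.* For $n=1$, apply Cauchy–Schwarz to each nonzero-frequency coefficient of $|f|^2$ and sum. In general, write $f=\sum_jf_j$ with disjoint spectra, each inside one arc. Then $\|f\|_4\le\rho^{1/4}\sum_j\|f_j\|\le\rho^{1/4}\sqrt n\|f\|$. For (ii), the mean of $|D_\Gamma|^2$ is at most $B$, and its other Fourier coefficients are at most $\rho$. ∎

For $Y\ge0$ and $\theta\geq0$, the inequality $e^{-s}\le1-s+s^2/2$ on $s\ge 0$ gives Maurer's bound [20]
$$\mathbb E\,e^{-\theta(Y-\mathbb EY)}\le e^{\theta^2\mathbb EY^2/2}.\tag{2}$$

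**Lemma 2.3.** *Let $t_1,\dots,t_k$ be i.i.d., and let $Z=\inf_g\big[c(g)+\sum_ih_g(t_i)\big]$. Here $g$ ranges over a compact subset of a finite-dimensional space, and $c$ and $h_g$ are bounded and continuous in $g$. If $h_g\ge0$ and $\mathbb Eh_g(t_1)^2\le v$ for all $g$, then*
$$\mathbb P(Z\le\mathbb EZ-z)\le e^{-z^2/(2kv)}\qquad(z>0).$$

*Proof.* Let $Z_i$ be the infimum with the $i$-th summand omitted, attained at $g_i$. Then $0\le Z-Z_i\le h_{g_i}(t_i)$, and $g_i$ does not depend on $t_i$. Put $Y_i=\mathbb E[Z-Z_i\mid t_1,\dots,t_i]\ge0$. Its second moment given $t_1,\dots,t_{i-1}$ is at most $v$, and its conditionally centered version is the $i$-th martingale difference of $Z$. Apply (2) $k$ times and optimize $\theta$. ∎

We also use the inequalities of Talagrand, in the form of [8], and of Bernstein. Let $X_i$ be i.i.d. centered vectors in a finite-dimensional Hilbert space. Suppose $\|X_i\|\le K$ and $\sum_i\mathbb E|\langle X_i,g\rangle|^2\le v$ for all unit $g$, and put $E=\mathbb E\|\sum X_i\|$. For each unit $g$ and each $z\ge 1$, with probability at least $1-3e^{-z}$,
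$$\Big\|\sum X_i\Big\|\le E+C\big(\sqrt{(v+KE)z}+Kz\big),\qquad\Big|\operatorname{Re}\Big\langle\sum X_i,g\Big\rangle\Big|\le C(\sqrt{vz}+Kz).\tag{3}$$

## 3 Sampling Functions with Curved Frequency Support

Throughout this section the hypotheses of Theorem 1.1 hold and $B$ is large. Constants may depend on $d,\delta,y,\varepsilon$, and all estimates are uniform in $n,N,m$. Set
$$\gamma=B^{-\delta/20},\qquad\beta=1-\sqrt y,\qquad b=\frac{y\beta}{1-\beta}.$$
Then
$$\beta-b=(1-\sqrt y)^2,\qquad\rho\le\gamma^{-1},\qquad n^2\log N\le M\log N\le\gamma^{20}m.\tag{4}$$

### 3.1 A Single Support Set

Fix a union $S$ of $n$ arcs, a set $V\subset\mathbb T$ with $|V|\ge1/2$, and $u\in\mathcal T_S$ with $\|u\|\le1$. Let $(1-\gamma)m\le m'\le m$, and let $t_1,\dots,t_{m'}$ be independent and uniform on $V$. For unit $f\in\mathcal T_S$ define
$$J(f)=\frac1m\sum_{i\le m'}|f(t_i)|^2-\beta\int_V|f|^2+b\big(1-|\langle f,u\rangle|^2\big).$$

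**Lemma 3.1.** *With probability $1-o(1)$, we have $J(f)\ge-\varepsilon/4$ for all unit $f\in\mathcal T_S$.*

*Proof.* Define $x(t)\in\mathcal T_S$ by $\langle f,x(t)\rangle=f(t)/\sqrt m$, so that $\|x(t)\|^2\le y$. Fix a small $\alpha>0$ with $y+2\alpha<1$, and put $a=(1-\beta)/(y+2\alpha)$. Call a positive definite operator $Q$ on $\mathcal T_S$ *admissible* if $\|Q\|\le1/\gamma$ and $x(t)^*Qx(t)\le y+\alpha$ for all $t\in\mathbb T$.

Start with $Q_0=I$. Given an admissible $Q=Q_\ell$, write $x=x(t_{\ell+1})$ and let $\mathbb E$ average over $t_{\ell+1}$. Set
$$\chi_\ell(t)=\mathbf 1\{\|Qx(t)\|\le4/\alpha\},\qquad T_\ell=m\,\mathbb E[\chi_\ell(t_{\ell+1})xx^*],$$
$$\tilde Q=\tilde Q_\ell=\Big(Q^{-1}-\frac{aT_\ell-\alpha I}m\Big)^{-1},\qquad v=\sqrt a\,\chi_\ell(t_{\ell+1})\tilde Qx,\qquad Q_{\ell+1}=\tilde Q-vv^*.$$
Stop at the first inadmissible operator or at time $m'$, and call this time $\tau$.

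We have $0\preceq T_\ell\preceq2I$ and $\|Q\|/m=o(1)$. Hence $0\prec\tilde Q\preceq(1+o(1))Q$, and $\frac12\|Qz\|\le\|\tilde Qz\|\le2\|Qz\|$ for all $z$. In particular $a\,x^*\tilde Qx\le1-\beta$. The Sherman–Morrison formula gives $Q_{\ell+1}\succ0$ and
$$Q_{\ell+1}^{-1}\preceq Q^{-1}-\frac{aT_\ell-\alpha I}{m}+\frac a\beta xx^*.\tag{5}$$
Operator convexity of the inverse gives
$$Q\succeq\tilde Q-\frac1m\tilde Q(aT_\ell-\alpha I)\tilde Q=\tilde Q-\mathbb Evv^*+\frac\alpha m\tilde Q^2.\tag{6}$$

*Quadratic forms.* For $\|z\|\le1$ let
$$w_\ell(z)=z^*Q_\ell z+\frac\alpha{2m}\sum_{i<\ell}\|\tilde Q_iz\|^2.$$
By (6), with $Y=|z^*v|^2$,
$$w_{\ell+1}(z)-w_\ell(z)\le-\frac\alpha{2m}\|\tilde Qz\|^2-(Y-\mathbb EY).$$
Lemma 2.2(i), applied to $\tilde Qz$, gives
$$\mathbb EY^2\le\frac{2a^2\rho n^2}{m^2}\|\tilde Qz\|^4\le\frac{8a^2n^2}{\gamma^3m^2}\|\tilde Qz\|^2.$$
By (2), the stopped process $e^{\theta w_\ell(z)}$ is a supermartingale for $\theta=\alpha\gamma^3m/(8a^2n^2)$, and $\theta\ge c\gamma^{-17}\log N$. So $w_\tau(z)\le\|z\|^2+\alpha/2$, except with probability $e^{-\theta\alpha/2}$.

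Apply this to $z=u$, and to $z=x(t)$ at $CN/\alpha$ equally spaced points $t$. The function $w_\tau(x(t))$ is a nonnegative trigonometric polynomial of degree less than $N$. By Bernstein's inequality for derivatives, its maximum is at most $1+\alpha/4$ times its maximum on this grid. Thus, with probability $1-o(1)$,
$$w_\tau(u)\le1+\alpha,\qquad w_\tau(x(t))\le y+\alpha\quad(t\in\mathbb T).\tag{7}$$

*The operator norm.* Fix an integer $p>40/\delta$ and expand $\operatorname{tr}(\tilde Q-vv^*)^p$. By (6) and convexity of $Q\mapsto\operatorname{tr}Q^p$, the terms with at most one factor $vv^*$ have total expectation
$$\operatorname{tr}\tilde Q^p-p\,\mathbb E\,v^*\tilde Q^{p-1}v\le\operatorname{tr}Q^p.$$
A term with $j\ge2$ such factors equals $\pm\prod_{i\le j}v^*\tilde Q^{k_i}v$ with $\sum k_i=p-j$. By Hölder's inequality its modulus is at most $\|v\|^{2j-2}v^*\tilde Q^{p-j}v$. Since $\|v\|\le8\sqrt a/\alpha$, its expected modulus is at most
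$$\frac Cm\operatorname{tr}\tilde Q^{p-j+2}\le\frac{C'}m(|S|+\operatorname{tr}Q^p).$$
Iterating over at most $m$ steps gives $\mathbb E\operatorname{tr}Q_\tau^p\le C|S|\le CB^2$. Hence $\mathbb P(\|Q_\tau\|>1/\gamma)\le CB^2\gamma^p=o(1)$.

*Conclusion.* With probability $1-o(1)$, (7) holds and $Q_\tau$ is admissible, so $\tau=m'$. By (7), $\sum_{\ell<m'}\|Q_\ell x(t)\|^2\le8m/\alpha$ for every $t$. So for each $t$, at most $\alpha m$ indices $\ell$ have $\chi_\ell(t)=0$. It follows that
$$\frac1m\sum_{\ell<m'}f^*T_\ell f\ge(1-\gamma-\alpha)\int_V|f|^2.$$
Cauchy–Schwarz and (7) give $f^*Q_{m'}^{-1}f\ge|\langle f,u\rangle|^2/(1+\alpha)$. Summing (5), we obtain for unit $f$
$$\frac{|\langle f,u\rangle|^2}{1+\alpha}\le1+\alpha-a(1-\gamma-\alpha)\int_V|f|^2+\frac a{\beta m}\sum_{i\le m'}|f(t_i)|^2.$$
Multiply by $\beta/a=b+O(\alpha)$ and choose $\alpha$ small. ∎

**Corollary 3.2.** *Let $\kappa\ge1$. With probability at least $1-\exp(-\varepsilon^2m/(16\kappa))$, we have $J(f)\ge-\varepsilon$ for all unit $f\in\mathcal T_S$ with $\int_V|f|^4\le\kappa$.*

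*Proof.* The infimum $Z$ of $J$ over these $f$ is always at least $-1$. Hence $\mathbb EZ\ge-\varepsilon/2$ by Lemma 3.1. Apply Lemma 2.3 with $h_f=|f|^2/m$ and $v=2\kappa/m^2$. ∎

*Proof of Theorem 1.1 for $n\le B^{1/3}$.* Here $M=n^3$. Take $V=\mathbb T$, $u=0$ and $\kappa=\rho n^2$, so that $J(f)=\|f\|_{\mathbf t}^2-(1-\sqrt y)^2$. By (4), $m/\kappa\ge\gamma^{-19}n\log N$. A union bound over the at most $N^{(d+1)n}$ supports finishes the proof. ∎

### 3.2 Approximating Large Values

For the rest of §3 let $B^{1/3}<n\le B$, and put $\lambda_0=(Bn)^{1/4}$. Then $\lambda_0<n$ and $M=n\lambda_0^2$.

**Lemma 3.3.** *For $\lambda_0\le\lambda\le2n/\gamma$ there is a family $\mathcal N_\lambda$ of continuous functions, with $\log|\mathcal N_\lambda|\le\gamma^6m/\lambda^2$, such that every unit $f\in\mathcal C_n$ has some $g\in\mathcal N_\lambda$ with*
$$|\{|f-g|>\gamma\lambda\}|\le\gamma/\lambda^2.$$

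*Proof.* Let $\mathcal K=\{\varphi:\|\varphi\|_\infty\le\lambda,\ \|\varphi\|_1\le1/\lambda\}$. This is a weakly compact convex subset of the unit ball of $L^2$. Put $\|g\|_{(\lambda)}=\sup_{\varphi\in\mathcal K}|\langle g,\varphi\rangle|$. Testing with $\lambda\operatorname{sgn}(g)\mathbf 1_F$, for subsets $F$ of a level set with $|F|\le\lambda^{-2}$, shows that
$$|\{|g|>z\lambda\}|\le\frac{\|g\|_{(\lambda)}}{z\lambda^2}\qquad\text{whenever }z>\|g\|_{(\lambda)}.\tag{8}$$

Let $f\in\mathcal T_S$ with $S=\Gamma_1\cup\dots\cup\Gamma_n$, and put $W=\sum_j\Pi_{\Gamma_j}\succeq\Pi_S$. Choose $\psi\in\gamma^{-3}\mathcal K$ minimizing $\langle W\psi,\psi\rangle-2\operatorname{Re}\langle f,\psi\rangle$. The first-order condition gives
$$\gamma^{-3}\|f-W\psi\|_{(\lambda)}\le\operatorname{Re}\langle f-W\psi,\psi\rangle\le\|\Pi_S\psi\|-\|\Pi_S\psi\|^2\le\tfrac14.$$
By (8), $|f-W\psi|\le\gamma\lambda/4$ outside a set of measure $\gamma^2/\lambda^2$. It remains to approximate $W\psi$, and we may assume $\psi\ne0$.

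Put $G=n\sum_j|D_{\Gamma_j}|^2*|\psi|$. By Lemma 2.2(ii),
$$\|G\|_{(\lambda)}\le\gamma^{-3}n^2(B/\lambda^2+\rho)\le2\gamma^{-4}M.$$
By (8), the set $\Omega=\{G\le\gamma^{-6}M\lambda\}$ has complement of measure at most $2\gamma^2/\lambda^2$.

Let $\tilde D_\Gamma$ be the radial projection of $nD_\Gamma$ onto the disc of radius $H=\gamma^{-8}M$. Since $|nD_\Gamma-\tilde D_\Gamma|\le n^2|D_\Gamma|^2/H$, on $\Omega$ we have
$$\Big|W\psi-\frac1n\sum_j\tilde D_{\Gamma_j}*\psi\Big|\le G/H\le\gamma^2\lambda.$$

Choose $j$ uniformly from $\{1,\dots,n\}$ and, independently, $s$ with density $|\psi|/\|\psi\|_1$. The random function
$$X(t)=\|\psi\|_1\operatorname{sgn}\psi(s)\,\tilde D_{\Gamma_j}(t-s)$$
has mean $\frac1n\sum_j\tilde D_{\Gamma_j}*\psi$. For $t\in\Omega$,
$$|X(t)|\le\gamma^{-11}M/\lambda,\qquad\mathbb E|X(t)|^2\le\|\psi\|_1G(t)\le\gamma^{-9}M.$$
Average $q=\lceil\gamma^{-13}M/\lambda^2\rceil$ independent copies. By Bernstein's inequality, at each $t\in\Omega$ the average is within $\gamma\lambda/4$ of its mean, except with probability $4e^{-c/\gamma}\le\gamma^2/\lambda^2$. By Fubini's theorem, some realization is within $3\gamma\lambda/4$ of $f$ outside a set of measure $4\gamma^2/\lambda^2$.

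Each summand is specified by an arc, a shift and a coefficient of modulus at most $1$. The functions $\tilde D_\Gamma$ are bounded by $N^2$ and are $2\pi N^3$-Lipschitz. So rounding the shifts and coefficients to precision $N^{-4}$ changes the average by $o(1)$. Let $\mathcal N_\lambda$ consist of all rounded averages. Since $M/\lambda^2\ge\gamma^2/4$, (4) gives $\log|\mathcal N_\lambda|\le Cq\log N\le C'\gamma^7m/\lambda^2$. ∎

Let $\lambda_r=2^r\lambda_0$, and let $R=O(\log B)$ be the least index with $\lambda_R\ge n/\gamma$. For each unit $f\in\mathcal C_n$, choose $g_r\in\mathcal N_{\lambda_r}$ as in Lemma 3.3, with exceptional set $X_r=\{|f-g_r|>\gamma\lambda_r\}$. We call $(g_0,\dots,g_R)$ the *profile* of $f$. Going down from $r=R$, define
$$E_r=\{|g_r|>\lambda_r\}\setminus\bigcup_{s>r}E_s,\qquad\phi_r=g_r\mathbf 1_{E_r\cap\{|g_r|\le3\lambda_r\}}.$$
Put $E=\bigcup_rE_r$ and $\phi=\sum_r\phi_r$. Chebyshev's inequality gives $|E_r|\le5/\lambda_r^2$. Hence
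$$\|\phi_r\|_\infty\le3\lambda_r,\qquad\|\phi_r\|\le7,\qquad|E|\le7/\lambda_0^2.$$
As $f$ varies, the data $(E_s,\phi_s)_{s\ge r}$ take at most $\exp(2\gamma^6m/\lambda_r^2)$ values.

**Lemma 3.4.** *Every unit $f\in\mathcal C_n$ satisfies $\displaystyle\int_{E\cup\{|f|>2\lambda_0\}}|f-\phi|^2\le\gamma^{1/2}$.*

*Proof.* Where $|f|>2\lambda_R$ we have $|f-\phi|\le3|f|$. By Lemma 2.2(i), this region contributes $O(\rho n^2/\lambda_R^2)=O(\gamma)$.

Now let $|f(t)|\le2\lambda_R$. Let $s$ be the largest index with $t\in X_s$, or $s=-1$ if there is none. There are three cases.

- Suppose $t\in E_r$ for some $r>s$. Then $|f(t)|\le2(1+\gamma)\lambda_r$, by comparison with $g_{r+1}$ if $r<R$. Hence $\phi(t)=g_r(t)$ and $|f(t)-\phi(t)|\le\gamma\lambda_r\le2\gamma|f(t)|$.
- Suppose there is no such $r$ and $s\ge0$. Then $|f(t)|$ and $|\phi(t)|$ are at most $3\lambda_s$, by comparison with $g_{s+1}$ if $s<R$.
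- Suppose there is no such $r$ and $s=-1$. Then $t\notin E$ and $|f(t)|\le2\lambda_0$, so $t$ is outside the domain of integration.

The integral is therefore at most $O(\gamma)+4\gamma^2+36\sum_s\lambda_s^2|X_s|=O(\gamma\log B)$. ∎

### 3.3 The Samples at Large Values

Now let $t_1,\dots,t_m$ be random points on $\mathbb T$. Since $\gamma^3\lambda_0^2\to\infty$, the binomial tail bound gives
$$\mathbb P\big(\#\{i:t_i\in U\}>\gamma^3m\big)\le e^{-\gamma^3m}\qquad\text{whenever }|U|\le8/\lambda_0^2.\tag{9}$$

**Lemma 3.5.** *With probability at least $1-\exp(-\gamma^{-13})$, every profile and every $g\in\mathcal C_n$ satisfy*
$$F(g):=\frac1m\sum_{t_i\in E}|g(t_i)|^2-2\beta\operatorname{Re}\langle g,\phi\rangle+\beta\|\phi\|^2+b\|g\|^2+\gamma^{1/2}(1+\|g\|^2)\ge0.$$

*Proof.* On $\mathcal H=\sum_\Gamma\mathcal T_\Gamma$, where the sum is over all arcs, consider the dual pair of norms
$$\|g\|_{\mathcal A}=n^{-1/2}\min\Big\{\sum_\Gamma\|g_\Gamma\|:g=\sum_\Gamma g_\Gamma,\ g_\Gamma\in\mathcal T_\Gamma\Big\},\qquad\|\zeta\|_*=\sqrt n\max_\Gamma\|\Pi_\Gamma\zeta\|.$$
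For $g\in\mathcal C_n$ we have $\|g\|_{\mathcal A}\le\|g\|$. Fix a profile, put $G_{R+1}=0$, and define the convex functions
$$G_r(g)=G_{r+1}(g)+\frac1m\sum_{t_i\in E_r}|g(t_i)|^2-2\beta\operatorname{Re}\langle g,\phi_r\rangle+\beta\|\phi_r\|^2+\gamma(1+\|g\|^2).$$
Let $\mathcal E_r$ be the event that $G_r+b\|\cdot\|_{\mathcal A}^2\ge0$ on $\mathcal H$. We claim that
$$\mathbb P(\mathcal E_{r+1}\setminus\mathcal E_r)\le2\exp(-c\gamma^4m/\lambda_r^2).\tag{10}$$
This event depends on the profile only through $(E_s,\phi_s)_{s\ge r}$, and $\gamma^4m/\lambda_r^2\ge\gamma^{-14}/4$. A union bound over $r$ and these data therefore gives $\mathcal E_0$ for all profiles, with the stated probability. Since $(R+1)\gamma\le\gamma^{1/2}$, the lemma follows from (10).

To prove (10), reveal which points lie in $\bigcup_{s>r}E_s$ and their positions. This determines $G_{r+1}$. Assume that $\mathcal E_{r+1}$ holds and, by (9), that at most $\gamma^3m$ points were revealed. The other $m'$ points are independent and uniform on the complementary set $V$, and
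$$\vartheta:=\frac{m'}{m|V|}=1+O(\gamma^3).$$
Sums and expectations below refer to these $m'$ points.

The convex function $G_{r+1}$ lies above the concave function $-b\|\cdot\|_{\mathcal A}^2$, so an affine function separates them. Hence there is $\zeta\in\mathcal H$ with
$$G_{r+1}(g)\ge2\operatorname{Re}\langle g,\zeta\rangle+\|\zeta\|_*^2/b\qquad(g\in\mathcal H).\tag{11}$$
Taking $g=0$ gives $\|\zeta\|_*^2=O(\log B)$.

If $\|g\|>14/\gamma$, then $G_r(g)\ge G_{r+1}(g)$, so only smaller $g$ matter. Put
$$h_g=\big(2\beta\operatorname{Re}(g\bar\phi_r)-\beta^2|\phi_r|^2\big)_+\le|g|^2\mathbf 1_{E_r},$$
$$Z=\inf_{\|g\|\le14/\gamma}\Big[G_{r+1}(g)+b\|g\|_{\mathcal A}^2+\frac1m\sum_ih_g(t_i)-2\beta\operatorname{Re}\langle g,\phi_r\rangle+\beta\|\phi_r\|^2\Big].$$
Then $Z\ge-\gamma$ implies $\mathcal E_r$. Moreover $\mathbb E(h_g/m)^2\le C\lambda_r^2/(\gamma m)^2$. By Lemma 2.3, (10) follows once we show that $\mathbb EZ\ge-\gamma/2$.

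Define the centered random vector $\xi\in\mathcal H$ by
$$\langle g,\xi\rangle=\frac1m\sum_ig(t_i)\overline{\phi_r(t_i)}-\vartheta\langle g,\phi_r\rangle.$$
Remove the positive part in $h_g$, apply (11), and minimize $2\operatorname{Re}\langle g,\zeta+\beta\xi\rangle+b\|g\|_{\mathcal A}^2$ over all $g$. This gives
$$\mathbb EZ\ge\beta(1-\beta)\|\phi_r\|^2-\frac{\mathbb E\|\zeta+\beta\xi\|_*^2-\|\zeta\|_*^2}b-O(\gamma^2).\tag{12}$$

For each arc, $\sqrt n\,\Pi_\Gamma\xi$ is a sum of i.i.d. centered vectors, and its mean square norm is at most $\vartheta y\|\phi_r\|^2$. By (4) and Lemma 2.2(i) for one arc, its parameters in (3) satisfy
$$K\le\frac{6\lambda_r\sqrt{Bn}}m\le\frac{12\gamma^{19}}{\log N},\qquad v\le\frac{\vartheta n}m\|\phi_r\|_4^2\sqrt\rho\le\frac{Cn\lambda_r\sqrt\rho}m\le\frac{\gamma^{18}}{\log N}.$$
Apply (3), take a union bound over the $N^{d+1}$ arcs, and integrate the tails. We get
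$$(\mathbb E\|\xi\|_*^2)^{1/2}\le\sqrt{\vartheta y}\,\|\phi_r\|+O(\gamma^9),\qquad\mathbb E\max_\Gamma n\operatorname{Re}\langle\Pi_\Gamma\zeta,\xi\rangle=O(\gamma^9\|\zeta\|_*).$$
Expanding the square on each arc now gives
$$\mathbb E\|\zeta+\beta\xi\|_*^2\le\|\zeta\|_*^2+\beta^2y\|\phi_r\|^2+O(\gamma^3).$$
Since $\beta^2y/b=\beta(1-\beta)$, the main terms in (12) cancel, and $\mathbb EZ\ge-O(\gamma^2)$. ∎

### 3.4 Completing the Proofs

*Proof of Theorem 1.1 for $n>B^{1/3}$.* Let $S$ be a union of $n$ arcs, and let $f\in\mathcal T_S$ be a unit vector. We first enlarge $E$ so that $f$ has a small fourth moment on the complement.

Put $\mu=\gamma^{-1/4}\lambda_0$. The function $f$ is a convex combination of the functions $\sqrt{2Bn}\,i^ke(\omega t)$ with $0\le k\le3$ and $\omega\in S$. By Hoeffding's inequality and Fubini's theorem, some average $\tilde f$ of $\lceil CBn\mu^{-2}\log B\rceil$ of them satisfies $|f-\tilde f|\le\mu$ outside a set of measure $B^{-4}$. For a given $S$ there are at most $\exp(\gamma^{1/3}m/\lambda_0^2)$ such averages.

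Let $U=E\cup\{|\tilde f|>3\mu\}$ and $V=\mathbb T\setminus U$. Then $|U|\le8/\lambda_0^2$. Outside the exceptional set, $|f|>2\lambda_0$ on $U\setminus E$ and $|f|\le4\mu$ on $V$. Lemma 3.4 and $\|f\|_\infty\le B$ therefore give
$$\int_{U\setminus E}|f|^2\le\gamma^{1/2}+B^{-2},\qquad\int_V|f|^4\le4\lambda_0^2+16\mu^2\gamma^{1/2}+1\le21\lambda_0^2.\tag{13}$$

Fix a triple $(S,\text{profile},\tilde f)$ that arises in this way. Let $g_*$ minimize the quadratic function $F$ of Lemma 3.5 on $\mathcal T_S$, and choose a unit vector $u\in\mathcal T_S$ with $g_*\in\mathbb Cu$. The vector $u$ depends on the sample only through the points in $E$. So we may condition on the points in $U$ and apply (9) and Corollary 3.2 with $\kappa=21\lambda_0^2$. Except with probability $2e^{-cm/\lambda_0^2}$, all $f$ belonging to this triple satisfy
$$\frac1m\sum_{t_i\in V}|f(t_i)|^2\ge\beta\int_V|f|^2-b\big(1-|\langle f,u\rangle|^2\big)-\varepsilon.\tag{14}$$
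By (4), $n\log N\le\gamma^{20}m/\lambda_0^2$. Hence there are only $\exp(o(m/\lambda_0^2))$ triples. So (14) holds for all of them, and Lemma 3.5 holds too, except with probability at most $\exp(-\gamma^{-10})=\exp(-B^{\delta/2})$.

On this event $F(g_*)\ge0$, and thus
$$F(f)\ge b\|f-g_*\|^2\ge b\big(1-|\langle f,u\rangle|^2\big).$$
Also $2\operatorname{Re}\langle f,\phi\rangle-\|\phi\|^2=\int_E|f|^2-\int_E|f-\phi|^2$. With Lemma 3.4 this gives
$$\frac1m\sum_{t_i\in E}|f(t_i)|^2\ge\beta\int_E|f|^2-b|\langle f,u\rangle|^2-3\gamma^{1/2}.\tag{15}$$
Add (14) and (15) and use (13). The result is $\|f\|_{\mathbf t}^2\ge\beta-b-\varepsilon-o(1)$. Replacing $\varepsilon$ by $\varepsilon/2$ completes the proof. ∎

*Proof of Corollary 1.2.* The hypothesis says that $B^\delta M\log N\le Bn$, and it forces $2n\le B$. Since $M(2n,B)\le8M(n,B)$, Theorem 1.1 applies with $2n$ arcs, $\delta/2$ and $y=2/(2+\varepsilon)$. As $1-\sqrt y\ge\varepsilon/6$, we get $\sigma_{2n}\ge\varepsilon/7$. A least squares fit satisfies $\|f-\hat f\|_{\mathbf t}\le2\|\eta\|_{\mathbf t}$, and $f-\hat f\in\mathcal C_{2n}$. ∎

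## 4 Lower Bounds

We use the normalized Dirichlet kernels $g_s(t)=H^{-1/2}\sum_{\omega=1}^He(\omega(t-s))$. They satisfy
$$\|g_s\|=1,\qquad|g_s|\le H^{1/2},\qquad|g_s'|\le2\pi H^{3/2},\qquad\int_{\|t-s\|_{\mathbb T}>A/H}|g_s|^2\le\frac1{2A}.\tag{16}$$
For $n\le B$ and $H=\lceil n/2\rceil^2$, the $n$ arcs generated by $x^2+j$, $0\le j<n$, cover $\{1,\dots,H\}$. To see this, take $x=\lfloor\sqrt\omega\rfloor$. Thus $n$ arcs can imitate a block of length about $n^2/4$.

### 4.1 Arbitrary Points and Block Frequency Sparse Functions

**Lemma 4.1.** *Suppose that $\|f\|_{\mathbf t}\ge\sigma\|f\|$ for all $f=g_s(t)(e(at)-e(a't))$ with $s\in\mathbb T$ and $a,a'\in\{0,H,\dots,(K-1)H\}$. Then $m\ge c_\sigma H\log K$.*

*Proof.* Fix a large integer $A$, and call $\{t:\|t-s\|_{\mathbb T}\le A/H\}$ the window. By (16) and Markov's inequality for a uniformly random $s$, some $s$ has the following three properties:

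- $\|g_s\|_{\mathbf t}^2\le4$;
- the points outside the window contribute at most $2/A$ to $\|g_s\|_{\mathbf t}^2$;
- the window contains $\ell\le8Am/H$ points.

Suppose $K>A^\ell$. By the pigeonhole principle there are $a\ne a'$ with $\|(a-a')t_i\|_{\mathbb T}\le1/A$ at every point in the window. The corresponding $f$ has $\|f\|^2=2$ and $\|f\|_{\mathbf t}^2\le16\pi^2/A^2+8/A$. For $A$ large in terms of $\sigma$ this is a contradiction. Hence $\log K\le(8A\log A)\,m/H$. ∎

*Proof of Theorem 1.4.* Take $K=\lfloor N/(8H)\rfloor$ in Lemma 4.1. The choice $H=Bn$ gives (ii). The choice $H=\lceil n/2\rceil^2$, together with translates of the covering above, gives $m\ge c_\sigma n^2\log N$ in (i). Finally, the first $2Bn$ squares form a union of $2n$ arcs, generated by $(x+jB)^2$. Counting dimensions gives $m\ge2Bn$. ∎

**Remark 4.2.** Let $N\ge B^5$, let $S$ consist of the first $Bn$ squares, and put $X=(e(\omega t))_{\omega\in S}$ with $t$ uniform. For any matrix $A$, the divisor bound gives
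$$\mathbb E|X^*AX-\operatorname{tr}A|^2\le B^{o(1)}\|A\|_{\mathrm{HS}}^2=o(|S|^2)\|A\|^2.$$
By [3, Theorem 1.1], this condition implies the Marchenko–Pastur law for the sample covariance matrix when $Bn/m\to y$. That law has left edge $(1-\sqrt y)^2$. So under the hypotheses of Theorem 1.1, if $N\ge B^5$ and $Bn/m\to y$, then $\sigma_n\to1-\sqrt y$ in probability.

### 4.2 Random Points

We spend $n$ arcs on a narrow peak, and $n$ more on cancelling it at the samples that see it.

*Proof of Theorem 1.3.* By Theorem 1.4(i) we may assume $m\ge\max\{2Bn,c_\sigma n^2\log N\}$. Since $M\le Bn$, the upper bound on $m$ then implies
$$\log N\ge B^\delta,\qquad n\ge M/n^2\ge c_\sigma B^\delta.$$
Let $H=\lceil n/2\rceil^2$, and let $g\in\mathcal C_n$ be the kernel $g_s$ with $s=0$. Fix a large integer $A$, and cut the window $[-A/H,A/H)$ into $2A^2$ cells of length $1/(AH)$. For each $i$, reveal only which cell contains $t_i$, if any. Since $m/H\to\infty$, with probability $1-o(1)$ the window contains $\ell$ points with $1\le\ell\le4Am/H$. Condition on any such outcome.

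Split the indices in each cell, in increasing order, into as few groups as possible of size at most $\ell_0=\lfloor B^{-\delta/2}\log N\rfloor$. The total number $L$ of groups satisfies
$$L\le2A^2+\ell/\ell_0\le C_{A,\sigma}B^{-\delta/2}\min\{n,\sqrt{B/n}\}.$$
Thus $L\le n$ and $L^2n/B=o(1)$. Put $n'=\lfloor n/L\rfloor$ and
$$\Sigma=\{n'x^2+j:1\le x\le B,\ 0\le j<n'\}\subset[1,2B^3],\qquad\Delta(t)=\frac1{n'B}\sum_{\omega\in\Sigma}e(\omega t).$$

Fix distinct primes $p_1,\dots,p_L\in[N^{1/3},N^{1/2}]$. Let $q_\nu$ be the least positive integer with $\|q_\nu p_\nu t_i\|_{\mathbb T}\le B^{-4}$ for all $i$ in group $\nu$. Dirichlet's theorem gives $q_\nu\le B^{4\ell_0}\le N^{1/4}$. Each set $p_\nu q_\nu\Sigma$ is a union of $n'$ arcs in $I_N$. Since $q_\nu\max\Sigma<N^{1/3}$, these sets are pairwise disjoint. They also avoid $\{1,\dots,H\}$.

Let $z_\nu$ be the value of $g$ at the left endpoint of the cell of group $\nu$. Set
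$$F_\nu(t)=z_\nu\Delta(p_\nu q_\nu t),\qquad f=g-\sum_\nu F_\nu.$$
Then $f\in\mathcal C_{2n}$, $\|f\|\ge1$, and
$$\sum_\nu\|F_\nu\|^2\le\frac{LH}{n'B}\le\frac{2L^2n}B=o(1).$$

Let $F^{(i)}$ be the sum of the $F_\nu$ over the groups that do not contain $i$. It is conditionally independent of $t_i$. The conditional density of $t_i$ is at most $AH$ if $t_i$ is in the window, and at most $2$ otherwise. Hence
$$\mathbb E\,\frac1m\sum_i|F^{(i)}(t_i)|^2\le(2+4A^2)\cdot o(1).$$

It remains to bound $f(t_i)+F^{(i)}(t_i)$. Outside the window this equals $g(t_i)$, and $\mathbb E|g(t_i)|^2\le1/A$ by (16). For $i$ in group $\nu$, (16) and the choice of $q_\nu$ give
$$|f(t_i)+F^{(i)}(t_i)|=|g(t_i)-F_\nu(t_i)|\le\sqrt H\,(2\pi/A+4\pi/B).$$
Altogether $\mathbb E\|f\|_{\mathbf t}^2\le C/A+o(1)$ with an absolute constant $C$. Markov's inequality gives
$$\mathbb P(\sigma_{2n}\ge\sigma)\le\frac C{A\sigma^2}+o(1).$$
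Since $A$ is arbitrary, the theorem follows. ∎

## 5 Conclusion

Among the polynomially structured supports of [6], degree one is the expensive case for stable sampling. For curved supports and random points, not knowing the support costs only the unavoidable factor two in the number of samples, until $M\log N$ reaches $Bn$ up to a factor $B^{o(1)}$.

Three questions remain open.

1. For arbitrary points, the bandwidth term lies between $n^2\log N$ and $B^{o(1)}M\log N$. We do not know whether designed points can beat random ones.
2. Our lower bounds use quadratics. If all degrees are at least three, the threshold may be smaller.
3. It would be valuable to have explicit points, or a sublinear-time decoder, using $O(Bn)$ samples. Near-linear sampling bounds with extra logarithmic factors, such as those built on the hashing of [14, 15], do not reach this count.
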